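# Structured Realization without a Prescribed Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured realization builds a model $C(\sum_{k=1}^K h_k(s)A_k)^{-1}B$ from samples of a transfer function, with the functions $h_k$ chosen in advance. We ask when these functions can be recovered from the data. Suppose that $K\ge3$, that the $h_k$ satisfy no homogeneous polynomial relation, and that the matrices are generic, with $m$ inputs, $p$ outputs and order $n\ge\max\{m,p,K+2\}$. Among all models with at most $K$ functions and order at most $n$, the transfer function then determines the span of the $h_k$ and the matrices, up to changes of basis, if and only if $m,p\ge2$ and $mp>K$. In that case $Kn^2+(m+p)n+1$ exact samples at generic points suffice. If moreover $\min\{m,p\}\ge K-1$ and $\max\{m,p\}\ge K$, the span is given by a formula in the minors of the transfer function, and the model can be computed by linear algebra from a number of samples that is polynomial in $n$ for fixed $K$. For a prescribed structure of this kind we prove a state space isomorphism theorem under two rank conditions, which hold generically once there are two outputs. A state delay system satisfying them is recovered from $n(2n+1)$ exact samples at generic points.

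**AMS subject classification:** 93B15, 93B20, 93B30, 14E05

## 1 Introduction

Data-driven model reduction constructs a dynamical system from observations of its response. For first-order linear systems the underlying realization problem is well understood. Given enough exact samples of a rational transfer function, the Loewner framework of Mayo and Antoulas [13] reveals the minimal order and returns a minimal realization, which is unique up to a change of basis.

Systems with transport, vibration or memory are more naturally described by transfer functions of the form

$$H(s)=C\Big(\sum_{k=1}^K h_k(s)A_k\Big)^{-1}B. \tag{1.1}$$

Schulze, Unger, Beattie and Gugercin [17] showed how to interpolate data by such models. Their construction leaves two questions open. For $K\ge3$ it produces an interpolant, with no guarantee that this is the system behind the data or that its order is minimal. It also requires the modeler to surmise the functions $h_k$, which are often the least known part of the model.

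**Example 1.1.** Consider a system with internal memory,

$$A_1\dot\xi(t)+A_2\xi(t)+A_3(\kappa*\xi)(t)=Bu(t),\qquad y(t)=C\xi(t).$$

Its transfer function is $C(sA_1+A_2+\hat\kappa(s)A_3)^{-1}B$. The kernel $\kappa$ may represent a point delay, a distributed delay or a relaxation law, and we may not know which. Each new sample of $H$ then brings a new unknown $\hat\kappa(s_i)$ with it. Suppose that $\hat\kappa$ is not an algebraic function, that there are two inputs and two outputs, and that the matrices are generic of order at least five. We will see that $H$ determines $\operatorname{span}\{s,1,\hat\kappa\}$ and the matrices of the smallest three-term model. No parametric form of the kernel has to be assumed.

We prove three results, all for exact data.

1. **The structure is identifiable** (Theorem 3.5). Let $K\ge3$, let the $h_k$ satisfy no homogeneous polynomial relation, and let the matrices be generic of order $n\ge\max\{m,p,K+2\}$. If $m,p\ge2$ and $mp>K$, then every model of $H$ with at most $K$ functions and order at most $n$ is the original one, up to changes of basis. The functions in the competing model are arbitrary. Both conditions on $m$ and $p$ are necessary (Proposition 3.9).
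2. **The structure is computable** (Theorem 3.12). For generic matrices with $\min\{m,p\}\ge K-1$ and $n\ge\max\{m,p\}\ge K\ge3$, the span of the $h_k$ is the solution space of a linear problem built from the minors of $H$. Here some relations among the $h_k$ are allowed, and every structure with $K=3$ is covered.
3. **The matrices are computable** (Theorem 3.3). For a class of prescribed structures that includes state and neutral delays, two rank conditions imply that a realization is minimal, unique, and obtainable by linear algebra. The conditions hold generically if there are at least two outputs.

Section 2 fixes the setting and reviews earlier work. Section 3 contains the results, their proofs and an algorithm. Examples follow in Section 4.

## 2 Problem Setting

Let $\mathcal M$ be the field of meromorphic functions on a connected open set $\Omega$. Usually $\Omega\subset\mathbb C$, but several variables are allowed. Let $h=(h_1,\dots,h_K)$, $K\ge2$, be linearly independent in $\mathcal M$. As in [17], the *structure* is the space

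$$V=\operatorname{span}\{h_1,\dots,h_K\}.$$

A *system* of order $n$ is a tuple $\Sigma=(A_1,\dots,A_K,B,C)$ with $A_k\in\mathbb C^{n\times n}$, $B\in\mathbb C^{n\times m}$ and $C\in\mathbb C^{p\times n}$. For $x\in\mathbb C^K$ we put

$$A(x)=\sum_{k=1}^K x_kA_k,\qquad q(x)=\det A(x),\qquad G(x)=CA(x)^{-1}B.$$

The function $G$ is homogeneous of degree $-1$. The pair $(h,\Sigma)$ is a *realization* of $H$ if $q(h)\not\equiv0$ and $H=G(h)$. Quantities belonging to a second realization carry a tilde.

For invertible constant matrices $T_1,T_2,L$, the substitution

$$\tilde A(x)=T_1A(Lx)T_2,\qquad \tilde B=T_1B,\qquad \tilde C=CT_2, \tag{2.1}$$

together with $\tilde h=L^{-1}h$, changes neither $H$ nor $V$. Systems related by (2.1) with $L=I$ are called *equivalent*.

For subspaces $U,W\subset\mathcal M$, we write $UW$ for the span of all products and $U^l$ for the $l$-fold product, with $U^0=\mathbb C$. The homogeneous polynomials $f$ with $f(h)\equiv0$ generate a prime ideal of $S=\mathbb C[x_1,\dots,x_K]$. Let $R=\bigoplus_l R_l$ be the quotient ring, let $X\subset\mathbb P^{K-1}$ be the corresponding variety, and let $r=\dim X\ge1$.

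Substituting $h$ for $x$ identifies $R_l$ with $V^l$. It is also injective on homogeneous fractions of any fixed degree, and we identify such fractions with functions.

The structure is *free* if $R=S$, and *admissible* if $R$ is Cohen–Macaulay. Every structure with $r\ge K-2$ is admissible, because $R$ is then a polynomial ring or a hypersurface ring. This includes all structures with $K=3$ and all those in Table 2.1.

**Table 2.1.** Some structures, with positive delays.

| system | $h$ | $r$ | free |
|---|---|---|---|
| state delay | $s,\ 1,\ e^{-\tau s}$ | 2 | yes |
| neutral delay | $s,\ 1,\ se^{-\tau s}$ | 2 | yes |
| viscoelastic, $\hat\kappa$ not algebraic | $s^2,\ s\hat\kappa(s),\ 1$ | 2 | yes |
| rationally independent delays | $s,\ 1,\ e^{-\tau_1s},\dots,e^{-\tau_\ell s}$ | $\ell+1$ | yes |
| second order with delay | $s^2,\ s,\ 1,\ e^{-\tau s}$ | 2 | no |
| second order | $s^2,\ s,\ 1$ | 1 | no |

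Data-driven structured realization was developed for delay systems in [15, 16] and for general $h$ in [17]. Fosong, Schulze and Unger [5] let the $h_k$ depend on finitely many parameters, which they fit by least squares. Goyal, Peherstorfer and Benner [7] seek small models with prescribed $h$ by rank minimization, using a nuclear norm relaxation. The parametric Loewner framework provides explicit realizations of multivariate rational functions [1], but finding one of minimal order is recorded as unsolved in [6, Remark 1]. Identifiability within the class of systems with finitely many point delays is studied in [14]. We know of no earlier identifiability theorem for (1.1) in which the $h_k$ are arbitrary unknown functions.

One obstacle is that Kalman's realization theory fails in general for several commuting variables; see [10, Section 3]. We restore its conclusions under conditions on the dimension of the sets where the Hautus tests fail. The argument builds on the module description of the state space [11] and on the classical use of cokernels to study linear matrices [3]. The comparison of two different structures adapts the Noether–Fano method of birational geometry [12].

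The data are the matrices $H(s_1),\dots,H(s_N)$. We always assume that $h$ is holomorphic and $q(h)\ne0$ at the points $s_i$. The points are *$l$-unisolvent* if no nonzero function in $V^l$ vanishes at all of them. They are then $l'$-unisolvent for every $l'\le l$.

A property holds for *generic systems* if it holds outside a proper algebraic subset of the space of systems. It holds for *generic points* if it holds outside the zeros and poles of a nonzero meromorphic function on $\Omega^N$. Such statements apply to almost all real systems, and to almost all points on a segment of the imaginary axis in $\Omega$. Any $N\ge\dim V^l$ generic points are $l$-unisolvent.

Our goal is to determine $n$, $\Sigma$ and the values $h(s_i)$ from the data, up to (2.1).

## 3 Identification of Structured Realizations

### 3.1 Rank Conditions

We set $\dim\emptyset=-1$, and a negative upper bound on a dimension means that the set is empty. Consider the following versions of controllability and observability:

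$$\dim\Big\{x\in X:\operatorname{rank}\begin{bmatrix}A(x)&B\end{bmatrix}<n\Big\}\le r-2, \tag{C}$$

$$\dim\Big\{x\in X:\operatorname{rank}\begin{bmatrix}A(x)\\ C\end{bmatrix}<n\Big\}\le r-3. \tag{O}$$

We write (O′) for the weaker form of (O) with $r-2$ in place of $r-3$.

**Lemma 3.1.** *Let the structure be admissible, and let $\mathbb F$ be the fraction field of $R$.*

1. *Let $\mathfrak a\subset R$ be a homogeneous ideal whose zero set in $X$ has dimension at most $r-2$. If $f\in\mathbb F$ and $f\mathfrak a\subset R$, then $f\in R$.*
2. *Assume* (C). *If $\eta\in\mathbb F^{1\times n}$ and both $\eta A$ and $\eta B$ have entries in $R$, then so does $\eta$. Under* (O′) *the same holds for $\xi\in\mathbb F^n$, with $A\xi$ and $C\xi$.*

*Proof.* We may assume $\mathfrak a\ne R$. Then $\mathfrak a$ has height at least two, so it contains a regular sequence $a,b$, because $R$ is Cohen–Macaulay [4, Section 2.1]. From $b(af)=a(bf)$ we get $af\in aR$, hence $f\in R$. For the second statement, Cramer's rule shows that every maximal minor of $[A\ \ B]$ multiplies $\eta$ into $R^{1\times n}$. Apply the first statement to the ideal of these minors. The argument for $\xi$ is the same. ∎

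For $1\le j\le\min\{m,p,n\}$, let $Z_j$ be the array of $j\times j$ minors of $G$, each multiplied by $q$. By Schur's formula its entries are, up to sign,

$$\det\begin{bmatrix}A(x)&B_\beta\\ C_\alpha&0\end{bmatrix},$$

where $C_\alpha$ consists of $j$ rows of $C$ and $B_\beta$ of $j$ columns of $B$. They are forms of degree $n-j$. In particular $Z_1=C\operatorname{adj}(A)B$.

We repeatedly use the following consequence of the theorem on fiber dimensions. Suppose that a constructible condition on pairs $(w,\Sigma)$, with $w$ in a variety $W$, has codimension at least $c$ in $\Sigma$ for each fixed $w$. Then, for generic $\Sigma$, it holds on a subset of $W$ of dimension at most $\dim W-c$.

In these counts, $A(x)$ is an arbitrary matrix for fixed $x\neq0$, and $(A(x),A(x'))$ is an arbitrary pair for linearly independent $x,x'$. When $n\ge\max\{m,p\}$, we may also use equivalence to normalize

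$$B=\begin{bmatrix}I_m\\0\end{bmatrix},\qquad C=\begin{bmatrix}I_p&0\end{bmatrix}. \tag{3.1}$$

**Lemma 3.2.** *Fix $X$ and let $\Sigma$ be generic.*

1. *The sets in* (C) *and* (O) *have dimensions at most $r-m-1$ and $r-p-1$. In particular, both conditions hold if $r\ge2$ and $p\ge2$.*
2. *If $n\ge\max\{m,p\}$, the zero set of $Z_j$ in $X$ has dimension at most $r-c_j$, where*
$$c_j=\min\{(j+1)^2,\ m+1,\ p+1,\ (m-j+1)(p-j+1)\}.$$

*Proof.* The $a\times b$ matrices of rank at most $\rho$ have codimension $(a-\rho)(b-\rho)$. This gives the first statement.

For the second, suppose that both Hautus matrices have rank $n$ at $x$, that $A(x)$ has corank $c\le j$, and that

$$\operatorname{rank}\begin{bmatrix}A(x)&B\\ C&0\end{bmatrix}\ge n+j. \tag{3.2}$$

After an equivalence, $A(x)=\operatorname{diag}(0_c,I)$. The first $c$ rows of $B$ and the first $c$ columns of $C$ then have rank $c$. Hence $A(x)$ can be bordered by $c$ inputs and $c$ outputs to a nonsingular matrix. By (3.2), this matrix can be enlarged to a nonsingular submatrix of size $n+j$, so $Z_j(x)\ne0$.

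The two Hautus tests and the corank condition fail in codimension at least $m+1$, $p+1$ and $(j+1)^2$. Under (3.1), the rank in (3.2) is $m+p$ plus the rank of the lower right $(n-m)\times(n-p)$ block of $A(x)$. Thus (3.2) fails in codimension at least $(m-j+1)(p-j+1)$. ∎

### 3.2 Realization with a Prescribed Structure

Assume for now that $V$ is known. For $d\ge1$ define

$$\begin{aligned}
\mathcal N_d&=\{f\in(V^d)^{1\times p}: fH\in(V^{d-1})^{1\times m}\},\\
\mathcal Y_d&=\{y\in\mathcal M^p: fy\in V^{d-1}\text{ for all }f\in\mathcal N_d\}.
\end{aligned} \tag{3.3}$$

Both spaces depend only on $H$ and $V$. The second is the state space.

**Theorem 3.3 (State space isomorphism).** *Let the structure be admissible with $r\ge2$. Let $(h,\Sigma)$ be a realization of $H$ of order $n$ satisfying* (C) *and* (O), *and put $Y=CA(h)^{-1}$.*

1. *For every $d\ge n$, the columns of $Y$ are a basis of $\mathcal Y_d$. In particular, $n=\dim\mathcal Y_d$.*
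2. *The columns of $\begin{bmatrix}A(h)\\ C\end{bmatrix}$ are a basis of $\{(a,c)\in V^{n\times1}\times\mathbb C^p: Ya=c\}$.*
3. *Every realization $(h,\tilde\Sigma)$ of $H$ has order at least $n$. If its order is $n$, then $\tilde\Sigma$ is equivalent to $\Sigma$.*

*Proof.* We work over $R$ and write $M=\begin{bmatrix}A\\ C\end{bmatrix}$.

*Step 1: consequences of* (C). Let $f\in\mathcal N_d$. Then $(fY)A=fC$ and $(fY)B=fG$ have entries in $R$. By Lemma 3.1, $fY$ has entries in $R_{d-1}$. Hence the columns of $Y$ lie in $\mathcal Y_d$.

*Step 2: consequences of* (O′). Let $Yb=0$ with $b\in\mathbb C^n$. By Lemma 3.1, $A^{-1}b$ has entries in $R$. It has degree $-1$, so $b=0$. Thus the columns of $Y$ are linearly independent over $\mathbb C$.

Similarly, let $Ya=c$ with $a$ of degree one and $c$ constant. Then $\xi=A^{-1}a$ has entries in $R_0=\mathbb C$, and $(a,c)=M\xi$. Since $YA=C$ and $q\neq0$, this proves the second statement.

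*Step 3: the columns of $Y$ span $\mathcal Y_d$.* Let $y\in\mathcal Y_d$. The rows of $gqI_p$ belong to $\mathcal N_d$ for all $g\in R_{d-n}$. Hence $y$ is a vector of homogeneous fractions of degree $-1$. Put $\hat y=(0,y)\in\mathbb F^{n+p}$.

For each set $\alpha$ of $n$ rows with $\delta_\alpha=\det M_\alpha\ne0$, let $\xi_\alpha=M_\alpha^{-1}\hat y_\alpha$. We claim that

$$\hat y-M\xi_\alpha\quad\text{has entries in }R[1/\delta_\alpha]. \tag{3.4}$$

The entries indexed by $\alpha$ vanish. For $i\notin\alpha$, consider the relation

$$\delta_\alpha M_i-M_i\operatorname{adj}(M_\alpha)M_\alpha=0$$

among the rows of $M$, and write it as $fC-\eta A=0$. Its coefficients are, up to sign, the maximal minors of $M_{\alpha\cup\{i\}}$. Therefore $f$ is homogeneous of degree $a\le n$, where $a$ counts the rows of $A$ in $\alpha\cup\{i\}$.

Since $fG=\eta B$, we have $R_{d-a}f\subset\mathcal N_d$, and so $R_{d-a}\,fy\subset R$. Lemma 3.1 gives $fy\in R$. The $i$-th entry of $\hat y-M\xi_\alpha$ is $fy/\delta_\alpha$, which proves (3.4).

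By (3.4), the vector $M(\xi_\alpha-\xi_\beta)$ has entries in $R[1/(\delta_\alpha\delta_\beta)]$, and hence so does $\xi_\alpha-\xi_\beta$. These differences form a Čech cocycle on the complement $\mathcal U\subset\operatorname{Spec}R$ of the zero set of the ideal $\mathfrak a$ generated by the $\delta_\alpha$.

If $\mathfrak a=R$, then $\mathcal U$ is affine and $H^1(\mathcal U,\mathcal O)=0$. Otherwise $\mathfrak a$ has height at least three by (O), so it contains a regular sequence of length three. Local cohomology vanishes in degrees below the length of such a sequence [8, Section 3]. Thus $H^1(\mathcal U,\mathcal O)=H^2_{\mathfrak a}(R)=0$ again.

Consequently there is $\xi\in\mathbb F^n$ such that $\xi-\xi_\alpha$ has entries in $R[1/\delta_\alpha]$ for every $\alpha$. The vector $(w_1,w_2)=\hat y-M\xi$ has entries in every $R[1/\delta_\alpha]$, hence in $R$ by Lemma 3.1. Eliminating $\xi$ gives

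$$y=w_2-Yw_1.$$

Taking the component of degree $-1$, we obtain $y=Yb$, where $-b$ is the constant part of $w_1$. This proves the first statement.

*Step 4: minimality.* For a finitely generated graded $R$-module $Q$ of Krull dimension at most $r$, let

$$\mu(Q)=\lim_{l\to\infty}\frac{(r-1)!\,\dim Q_l}{l^{r-1}}.$$

This quantity is additive, and it vanishes exactly when the Krull dimension is less than $r$. The module $P=R^m/\{u\in R^m:Gu\in R^p\}$ depends only on $H$ and $h$.

For a realization $(h,\tilde\Sigma)$ of order $\tilde n$, let $\tilde Q$ be the cokernel of $\tilde A$, and let $\tilde Q'\subset\tilde Q$ be generated by the columns of $\tilde B$. Since $\tilde A$ is injective, $\dim\tilde Q_l=\tilde n(\dim R_l-\dim R_{l-1})$. Moreover,

$$\tilde Q'\cong R^m/\{u:\tilde A^{-1}\tilde Bu\in R^{\tilde n}\}$$

maps onto $P$. Therefore

$$\mu(P)\le\mu(\tilde Q')\le\mu(\tilde Q)=\tilde n\deg X. \tag{3.5}$$

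Under (O′) the first inequality is an equality, by Lemma 3.1. The second is an equality if and only if $\tilde\Sigma$ satisfies (C), since $\tilde Q/\tilde Q'$ is the cokernel of $[\tilde A\ \ \tilde B]$. Applying this to $\Sigma$ gives $\mu(P)=n\deg X$. Hence $\tilde n\ge n$.

*Step 5: uniqueness.* If $\tilde n=n$, then equality holds in (3.5), so $\tilde\Sigma$ satisfies (C). Step 4 used only (C) and (O′), so it also applies to $H^T$ and shows that $\tilde\Sigma$ satisfies (O′).

By Steps 1 and 2, the columns of $\tilde Y$ are $n$ independent elements of $\mathcal Y_n$. Thus $\tilde Y=YT_1^{-1}$ for a constant invertible $T_1$. From $YT_1^{-1}\tilde A=\tilde C$ and the second statement, we get $\tilde A=T_1AT_2$ and $\tilde C=CT_2$ for a constant matrix $T_2$. It is invertible because $\tilde q\ne0$. Finally, $\tilde Y\tilde B=YB$ gives $\tilde B=T_1B$. ∎

The theorem yields a construction. Choose a basis $\tilde Y$ of $\mathcal Y_d$. Choose a basis of the solutions of $\tilde Ya=c$, and read off $\tilde A(h)$ and $\tilde C$ from it. Then solve $\tilde Y\tilde B=H$ for a constant matrix $\tilde B$. The result is equivalent to $\Sigma$, and finitely many samples suffice to compute it.

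**Corollary 3.4.** *Under the assumptions of Theorem 3.3, let $d\ge n$ and let the sample points be $(2d-1)$-unisolvent. Then the construction still yields a system equivalent to $\Sigma$ when all functions are replaced by their vectors of sample values. For a free structure with $K=3$, it suffices to take $d(2d+1)$ generic points.*

*Proof.* After multiplication by $q$, the equations defining $\mathcal N_d$ and the equations $\tilde Ya=c$ and $\tilde Y\tilde B=H$ have degrees $d+n-1$, $n$ and $n-1$. They therefore hold identically if they hold at the samples.

It remains to consider a vector $y$, given only at the samples, that satisfies the sampled conditions for $\mathcal Y_d$. Choose $v\in V$ with no zero at the samples, and put $w=v^{d-n}q$. The rows of $wI_p$ belong to $\mathcal N_d$, so $y=z/w$ at the samples for some $z\in(V^{d-1})^{p\times1}$. For each $f\in\mathcal N_d$ there is $g\in V^{d-1}$ with $fz=wg$ at the samples. This equation has degree $2d-1$ and so holds identically. Hence $z/w\in\mathcal Y_d$.

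Sampling is injective on $\mathcal Y_d$, because $qY$ has degree $n-1$. Finally, $\dim S_{2d-1}=d(2d+1)$ for $K=3$. ∎

By transposition, two inputs can take the place of two outputs.

### 3.3 Uniqueness of the Structure

We now drop the assumption that $V$ is known.

**Theorem 3.5 (Identifiability of the structure).** *Let*

$$K\ge3,\qquad m,p\ge2,\qquad mp>K,\qquad n\ge\max\{m,p,K+2\}. \tag{3.6}$$

*For a generic system $\Sigma$ of order $n$, the following holds for every free $h$ and $H=G(h)$.*

1. *Every realization of $H$ uses at least $K$ functions. If $(\tilde h,\tilde\Sigma)$ uses $K$ functions and has order $\tilde n\le n$, then $\tilde n=n$ and* (2.1) *holds with $L\tilde h=h$. In particular, $\tilde V=V$.*
2. *Let $N>Kn^2+(m+p)n$ and let $s_1,\dots,s_N$ be generic. Suppose that a system $\tilde\Sigma$ of order $\tilde n\le n$ and arbitrary vectors $\tilde x_1,\dots,\tilde x_N\in\mathbb C^K$ satisfy*
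$$\tilde C\tilde A(\tilde x_i)^{-1}\tilde B=H(s_i),\qquad i=1,\dots,N.$$
*Then $\tilde n=n$ and* (2.1) *holds with $L\tilde x_i=h(s_i)$ for all $i$.*

The proof rests on the fact that the values of $H$ determine the Zariski closure of the image of $G$. A competing model gives a second parametrization of this variety. We show that a nonlinear change of parameters must increase the order.

**Lemma 3.6.** *Under* (3.6), *a generic system has the following properties.*

1. *It satisfies* (C) *and* (O) *on $\mathbb P^{K-1}$, the form $q$ is irreducible, and $Z_2\not\equiv0$.*
2. *There is a dense Zariski open set $\mathcal D\subset\mathbb P^{K-1}$ on which $q\ne0$ and $G\ne0$, such that $[x]\in\mathcal D$, $q(x')\ne0$ and $[G(x')]=[G(x)]$ imply $[x']=[x]$.*
3. *The entries of $Z_1$ have no common factor. One of them is $\det D(x)$, where $D$ is a linear matrix of size $n-1$ that is transversal on $\mathbb C^K\setminus\{0\}$ to each manifold of matrices of fixed rank.*

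*Proof.* Use (3.1). Conditions (C) and (O) follow from Lemma 3.2. The matrix $G(x)$ is the upper left $p\times m$ block of $A(x)^{-1}$, so its generic rank is at least two and $Z_2\not\equiv0$.

Let $D$ be $A$ without its first row and column, so that $\det D$ is the $(1,1)$ entry of $Z_1$. The determinant of a matrix of indeterminates is irreducible. Since $K\ge3$, Bertini's theorem shows that $q$ and $\det D$ are irreducible. Transversality follows from generic smoothness, because $D(x)$ depends linearly and surjectively on the coefficient matrices for each $x\ne0$.

For $[x]\ne[x']$, the condition that $G(x)$ and $G(x')$ be defined, nonzero and proportional has codimension $mp-1$. For generic $\Sigma$, the pairs satisfying it form a set of dimension at most

$$2(K-1)-(mp-1)<K-1.$$

Its projection to the first factor is not dense. This proves the second statement.

Finally, a common factor of the entries of $Z_1$ would be $\det D$. Since all entries have degree $n-1$, the map $[G]$ would be constant, contrary to the second statement. ∎

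Substituting forms of degree $\nu$ into $Z_1$ multiplies its degree by $\nu$, but a common factor may then cancel. The next lemma bounds this cancellation.

**Lemma 3.7.** *Assume the third property in Lemma 3.6. Let $\psi:\mathbb C^K\to\mathbb C^K$ be a dominant map whose components are forms of equal degree without a common factor. Then the greatest common divisor $g$ of the entries of $Z_1\circ\psi$ divides the Jacobian determinant $\operatorname{Jac}\psi$.*

*Proof.* Let $t$ be an irreducible factor of $g$. Let $\mathcal O=S_{(t)}$ be its valuation ring, with valuation $v$. Since $g$ divides $\det D\circ\psi$, it suffices to prove

$$v(\operatorname{Jac}\psi)\ge v(\det D\circ\psi). \tag{3.7}$$

Let $\Gamma$ be the closure of $\psi(\{t=0\})$. It is irreducible, and it is not $\{0\}$, because the components of $\psi$ have no common factor. It lies in the zero set of $Z_1$, so it has codimension at least two.

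Choose a general point $x_0\in\Gamma$, and let $c\ge1$ be the corank of $D(x_0)$. Take a maximal submatrix of $D$ that is invertible at $x_0$, and let $\Theta$ be its $c\times c$ Schur complement. Then $\Theta$ vanishes on $\Gamma$, and $\det D$ equals $\det\Theta$ times a unit at $x_0$.

By transversality, the entries of $\Theta$ have independent differentials at $x_0$. Complete them to local coordinates with polynomials $w_1,\dots,w_{K-c^2}$. If $c=1$, choose $w_1$ to vanish on $\Gamma$. This is possible because $\Gamma$ is smooth at $x_0$ and has codimension at least two.

Rational functions that are regular at $x_0$ pull back to elements of $\mathcal O$, and units pull back to units. Hence $v(\operatorname{Jac}\psi)$ is the order of vanishing of the $K$-form

$$\omega=\bigwedge_{i,l}\mathrm d(\Theta_{il}\circ\psi)\wedge\bigwedge_i \mathrm d(w_i\circ\psi).$$

Write the Smith form over $\mathcal O$ as $\Theta\circ\psi=U_1EU_2$, where $U_1,U_2$ are invertible and $E=\operatorname{diag}(t^{a_1},\dots,t^{a_c})$. All $a_i$ are at least one, and their sum is the right side of (3.7).

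Let $\Lambda$ be the $\mathcal O$-module generated by $\mathrm dx_1,\dots,\mathrm dx_K$ and $\mathrm dt/t$. A wedge product of elements of $\Lambda$ has at most a simple pole along $t=0$. The $(i,l)$ entry of

$$U_1^{-1}\,\mathrm d(\Theta\circ\psi)\,U_2^{-1}=(U_1^{-1}\mathrm dU_1)E+\mathrm dE+E(\mathrm dU_2\,U_2^{-1})$$

lies in $t^{\min\{a_i,a_l\}}\Lambda$. Multiplication by $U_1^{-1}$ and $U_2^{-1}$ changes the wedge product of all entries only by a unit. Therefore

$$v(\omega)\ge\sum_{i,l}\min\{a_i,a_l\}-1\ge\sum_i a_i+c(c-1)-1.$$

This proves (3.7) for $c\ge2$. For $c=1$, the factor $\mathrm d(w_1\circ\psi)$ lies in $t\Lambda$ and raises the bound by one, as required. ∎

**Proposition 3.8.** *Assume* (3.6), *and let $\Sigma$ have the properties in Lemma 3.6. Let $\tilde\Sigma$ have $K$ coefficient matrices, order $\tilde n\le n$ and $\tilde q\not\equiv0$. If the Zariski closure of the image of $\tilde G$ contains the image of $G$, then $\tilde n=n$ and* (2.1) *holds.*

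*Proof.* The rational map $\Phi=[G]=[Z_1]$ is injective on $\mathcal D$, hence birational onto its image. The closure of the image of $G$ is therefore a cone of dimension $K$. The closure of the image of $\tilde G$ is irreducible and has dimension at most $K$, so the two cones coincide.

It follows that $\Phi^{-1}\circ[\tilde G]$ is a dominant rational self-map of $\mathbb P^{K-1}$. Represent it by a tuple $\psi$ of forms of degree $\nu\ge1$ without a common factor. Then

$$Z_1\circ\psi=gZ',\qquad \tilde Z_1=\tilde gZ',$$

where $g,\tilde g$ are forms and the entries of $Z'$ have no common factor. Comparing degrees gives

$$\deg g=\nu(n-1)-(\tilde n-1)+\deg\tilde g.$$

The Jacobian of $\psi$ is a nonzero form of degree $K(\nu-1)$, and $g$ divides it by Lemma 3.7. Thus

$$(\nu-1)(n-1-K)+(n-\tilde n)+\deg\tilde g\le0.$$

All three terms are nonnegative, and $n-1-K>0$. Hence $\nu=1$, $\tilde n=n$, and both $g$ and $\tilde g$ are constant. So $\tilde Z_1(x)=\gamma Z_1(Lx)$ with $L$ invertible and $\gamma\ne0$.

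To recover the denominator, note that the $2\times2$ minors of $Z_1=qG$ are the entries of $qZ_2$. Consequently

$$\tilde q(x)\tilde Z_2(x)=\gamma^2q(Lx)Z_2(Lx)\not\equiv0.$$

The irreducible form $q(Lx)$ has degree $n$, so it cannot divide a nonzero entry of $\tilde Z_2$, which has degree $n-2$. It therefore divides $\tilde q$, and the two forms are proportional.

Thus $\tilde G(x)$ is a nonzero constant multiple of $G(Lx)$. After rescaling $L$, we have $\tilde G(x)=G(Lx)$. Now apply Theorem 3.3 to the system $(A(Lx),B,C)$, using the coordinate functions of $\mathbb C^K$ as the structure. ∎

*Proof of Theorem 3.5.* Let $(\tilde h,\tilde\Sigma)$ be a realization of $H$. The closure of the image of $\tilde G$ is a cone containing the values $G(h(s))$. Since $h$ is free, the points $[h(s)]$ are Zariski dense in $\mathbb P^{K-1}$. So this cone contains the whole image of $G$, which has dimension $K$. At least $K$ functions are therefore needed.

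If there are $K$ functions and $\tilde n\le n$, Proposition 3.8 gives (2.1), and so $G(L\tilde h)=G(h)$. At points with $[h(s)]\in\mathcal D$, the vectors $L\tilde h(s)$ and $h(s)$ are proportional. They are equal because $G$ has degree $-1$. This proves the first statement.

For the second, associate with each $\tilde\Sigma$ the set

$$\mathcal E(\tilde\Sigma)=\{[x]: q(x)\ne0,\ G(x)=\tilde G(\tilde x)\text{ for some }\tilde x\text{ with }\tilde q(\tilde x)\ne0\}.$$

These sets form a constructible family. The systems of order at most $n$ for which $\mathcal E(\tilde\Sigma)$ is not dense form a constructible set of dimension at most $Kn^2+(m+p)n<N$. The union of the products $\mathcal E(\tilde\Sigma)^N$ over these systems thus has dimension less than

$$N+N(K-2)=N(K-1).$$

It lies in the zero set of a nonzero multihomogeneous polynomial $\Pi$ on $(\mathbb P^{K-1})^N$. Since $h$ is free, $\Pi(h(s_1),\dots,h(s_N))\not\equiv0$.

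Choose the points so that this function does not vanish and all $[h(s_i)]$ lie in $\mathcal D$. If $\tilde\Sigma$ fits the data, then $\mathcal E(\tilde\Sigma)$ contains every $[h(s_i)]$ and must be dense. Proposition 3.8 applies, and $L\tilde x_i=h(s_i)$ follows as before. ∎

The conditions on the numbers of inputs and outputs cannot be weakened.

**Proposition 3.9.** *Let $K\ge3$ and $n\ge\max\{m,p,K+2\}$. Let $h$ be free and $\Sigma$ generic. If $\min\{m,p\}=1$ or $mp\le K$, then $H=G(h)$ has a realization of order at most $n$ with at most $K$ functions whose span differs from $V$.*

*Proof.* By transposition we may assume $m\le p$.

Suppose that $m=1$. For a row vector $f(x)$ of linear forms, put $\tilde A=A+Bf$ and $w=fA^{-1}B$. Then $C\tilde A^{-1}B=G/(1+w)$. So $(\tilde A,B,C)$ realizes $H$ with the functions $\tilde h=h/(1+w(h))$.

Choose a nonzero entry $\xi_i$ of $A(h)^{-1}B$. At most one of $h_1\xi_i$ and $h_2\xi_i$ is constant, so we can choose $f$ with $w(h)$ nonconstant. Multiplication by a nonconstant function has no eigenvector in $\mathcal M$ and therefore cannot preserve $V$. Hence $\tilde V\ne V$.

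Now suppose that $m\ge2$ and $mp\le K$. Split $H$ into its first $m$ rows $H_1$ and its remaining rows $H_2$. The matrix $H_1$ is invertible for generic $\Sigma$. Let $g$ be a nonzero entry of $H_1^{-1}$. Then

$$H=\begin{bmatrix}H_1^{-1}&0\\-gH_2H_1^{-1}&gI_{p-m}\end{bmatrix}^{-1}\begin{bmatrix}I_m\\0\end{bmatrix}.$$

The entries of the matrix being inverted span a space of dimension at most $mp\le K$. This realization has order $p\le K<n$, so its structure differs from $V$ by Theorem 3.3. ∎

**Remark 3.10.** For fixed $K,m,p$, the number of samples in Theorem 3.5 has the optimal order in $n$. The fitting problem has $mpN$ equations in $Kn^2+(m+p)n+KN$ unknowns, while the transformations (2.1) depend on $2n^2+K^2$ parameters. Uniqueness thus requires

$$(mp-K)N\ge(K-2)n^2+(m+p)n-K^2.$$

**Remark 3.11.** Theorem 3.5 also holds for systems that are generic among those with $A_k=A_k^T$ and $C=B^T$, if $mp>K$ is replaced by $m(m+1)/2>K$. The competing systems remain arbitrary. Only Lemmas 3.6 and 3.7 need changes.

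For fixed nonzero $x$ and $w$, the equation $w^T[A(x)\ \ B]=0$ still imposes $n+m$ conditions, so (C) and (O) hold generically. The rest of Lemma 3.6 is proved within the symmetric matrices, with $m(m+1)/2$ in place of $mp$. In Lemma 3.7, take the Schur complement of a principal submatrix, diagonalize it over $\mathcal O$ by congruence, and use only the entries with $i\le l$. This replaces $c(c-1)$ by $c(c-1)/2$, which is still at least one for $c\ge2$.

### 3.4 A Formula for the Structure

Let $\Delta_j\subset\mathcal M$ be the span of the $j\times j$ minors of $H$. Its elements are forms of degree $n-j$ in $h$, divided by $q(h)$. The denominator is the same for all $j$. This suggests recovering the forms of degree one by dividing $\Delta_j$ by $\Delta_{j+1}$. Accordingly, we define

$$V_{j,k}=\{f\in\mathcal M: f\,\Delta_{j+1}\Delta_j^{\,k}\subset\Delta_j^{\,k+1}\}. \tag{3.8}$$

The condition on $f$ is linear, and it involves nothing but $H$.

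**Theorem 3.12.** *Let $(h,\Sigma)$ be a realization of $H$ with admissible structure $V$, and let $1\le j<\min\{m,p,n\}$. Assume that*

- (a) *$Z_j$ has no zero in $\mathbb P^{K-1}$ and defines a closed embedding of $\mathbb P^{K-1}$;*
- (b) *the zero set of $Z_{j+1}$ in $X$ has dimension at most $r-2$.*

*Then $V_{j,k}\subset V$ for all $k\ge0$, and*

$$V=V_{j,k}\qquad\text{for all }k\ge K(n-j)^{K-1}.$$

*The same statements hold for vectors of sample values if the points are $2(k+1)(n-j)$-unisolvent and $\operatorname{rank}H(s_i)>j$ for all $i$.*

*Proof.* Write $\langle Z_j\rangle$ for the span of the entries of $Z_j$, and put $l=(k+1)(n-j)$. Consider

$$U=\langle Z_{j+1}\rangle\langle Z_j\rangle^k\subset R_{l-1},\qquad W=\langle Z_j\rangle^{k+1}\subset R_l.$$

After multiplication by $q^{k+1}$, the condition in (3.8) reads $fU\subset W$. By (a) and (b), the zero set of $U$ in $X$ has dimension at most $r-2$. Any $f\in V_{j,k}$ is thus a homogeneous fraction of degree one, and Lemma 3.1 gives $f\in R_1=V$.

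For the converse we use a consequence of Mumford's regularity bound [2, Theorem 3.12]: for a smooth complex projective variety of dimension $a$ and degree $b$, the forms of degree $i$ restrict onto all sections of $\mathcal O(i)$ whenever $i\ge(a+1)b$. The image of the embedding in (a) has dimension $K-1$ and degree $(n-j)^{K-1}$. For $k\ge K(n-j)^{K-1}$, the products of $k+1$ entries of $Z_j$ therefore span $S_l$. Hence $W=R_l$, and $VU\subset W$.

Finally, let a vector $f\in\mathbb C^N$ satisfy the sampled condition. By (a) and the rank assumption, some $u_0\in U$ has no zero at the samples. So $f=w_0/u_0$ at the samples for some $w_0\in W$. For each $u\in U$ there is $w\in W$ with $w_0u=wu_0$ at the samples. This equation has degree $2l-1$ and holds identically. Thus $w_0/u_0\in V_{j,k}$. ∎

**Lemma 3.13.** *Let $K\ge3$, $\min\{m,p\}\ge K-1$ and $n\ge\max\{m,p\}\ge K$. Put $j=\lceil\sqrt K\,\rceil-1$. For any fixed $X$, a generic system satisfies* (a) *and* (b).

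*Proof.* We have $j^2<K\le(j+1)^2$. Hence $j\le K/2$ and $K-j\ge2$. It follows that $c_j\ge K$ and $c_{j+1}\ge2$. Lemma 3.2, applied to $X$ and to $\mathbb P^{K-1}$, gives (b) and shows that $Z_j$ has no zero.

It remains to show that $[Z_j]$ separates points and tangent directions. Use (3.1), and write $[Z_j(x)]=\pi(A(x))$. Here $\pi$ maps an open set of $n\times n$ matrices to $\mathbb P(\bigwedge^j\mathbb C^p\otimes\bigwedge^j\mathbb C^m)$.

The group $GL_p\times GL_m$ acts on the first $p$ columns and the first $m$ rows of the matrices, and $\pi$ is equivariant. The target is the projective space of an irreducible representation. Its unique closed orbit is the product of two Grassmannians, of dimension

$$\rho=j(m+p-2j).$$

Every orbit contains this one in its closure and so has dimension at least $\rho$. Consequently $\mathrm d\pi$ has rank at least $\rho$ everywhere, and the fibers of $\pi$ have codimension at least $\rho$.

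For linearly independent $x,x'$ we must exclude the two conditions

$$\pi(A(x))=\pi(A(x')),\qquad \mathrm d\pi_{A(x)}\big(A(x')\big)=0. \tag{3.9}$$

Pairs of points form a variety of dimension $2K-2$, and points with a tangent direction form one of dimension $2K-3$. It suffices that the two conditions have codimensions at least $2K-1$ and $2K-2$, respectively.

If $j\ge2$, both have codimension at least $\rho\ge j(2K-1-2j)$. This is at least $2K-1$, because $2K-1>2j^2$.

If $j=1$, then $\pi$ has rank $mp-1\ge2K-1$ at the invertible matrices in its domain. This settles the first condition when $A(x)$ or $A(x')$ is invertible, and the second when $A(x)$ is invertible. The singular matrices in the domain have corank one. They form a smooth invariant hypersurface, on which $\pi$ still has rank at least $\rho=m+p-2$. In the remaining cases, the conditions (3.9) therefore have codimensions at least $\rho+2\ge2K-1$ and $\rho+1\ge2K-2$. ∎

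For $K=3$ and $K=4$ we have $j=1$. The structure is then computed from the entries and the $2\times2$ minors of $H$.

### 3.5 An Algorithm for Identifying Structure and Matrices

In Algorithm 1, functions are represented by vectors in $\mathbb C^N$ and multiplied entrywise. Products of subspaces are formed one factor at a time, with a basis selected after each multiplication. The frequencies $s_i$ themselves are never used.

> **Algorithm 1.** Structured realization with unknown structure
>
> **Input:** Samples $H(s_1),\dots,H(s_N)$, the number $K$, and a bound $d$ on the order.
>
> **Output:** A system $\tilde\Sigma$ and the values $\tilde h(s_i)$.
>
> 1. Set $j=\lceil\sqrt K\,\rceil-1$ and $k=Kd^{K-1}$. Form $\Delta_j$ and $\Delta_{j+1}$.
> 2. Compute $V=V_{j,k}$ from (3.8), and choose a basis $\tilde h_1,\dots,\tilde h_K$.
> 3. Compute $\mathcal N_d$ and a basis $\tilde Y$ of $\mathcal Y_d$ from (3.3). Set $n=\dim\mathcal Y_d$.
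> 4. Compute a basis of $\{(a,c)\in V^{n\times1}\times\mathbb C^p:\tilde Ya=c\}$. Its members are the columns of $\tilde A(\tilde h)$ and $\tilde C$.
> 5. Solve $\tilde Y\tilde B=H$ for the constant matrix $\tilde B$.

**Corollary 3.14.** *Let the structure be admissible with $r\ge2$. Let $\min\{m,p\}\ge K-1$ and $d\ge n\ge\max\{m,p\}\ge K$, and let $\Sigma$ be generic. Suppose that the points are $2(k+1)d$-unisolvent and that all samples have rank greater than $j$. Then Algorithm 1 returns a system satisfying* (2.1), *with $L\tilde h(s_i)=h(s_i)$.*

*The conditions on the points hold for $N=\binom{2(k+1)d+K-1}{K-1}$ generic points. With this $N$, the number of arithmetic operations is polynomial in $d$ for fixed $K,m,p$.*

*Proof.* Steps 1 and 2 are correct by Theorem 3.12 and Lemma 3.13. Steps 3 to 5 are correct by Lemma 3.2 and Corollary 3.4. The stated $N$ is $\dim S_{2(k+1)d}$, and $H$ has generic rank greater than $j$ by (b). The algorithm performs $O(k+d)$ subspace multiplications and linear solves, each of size polynomial in $N$. ∎

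If the structure is known, Steps 1 and 2 are omitted, and the smaller sample count of Corollary 3.4 applies. For an admissible structure with $r=1$, such as the second-order structure, Steps 1 and 2 still recover $V$ under the assumptions of Lemma 3.13. We make no claim about the matrices in that case.

## 4 Examples

**Example 4.1 (The structure formula).** Let $h_1,h_2,h_3$ be linearly independent, and take

$$A(x)=\begin{bmatrix}0&x_2&-x_3\\ x_2&x_3&x_1\\ x_1&x_2&x_3\end{bmatrix},\qquad B=\begin{bmatrix}I_2\\0\end{bmatrix},\qquad C=I_3.$$

Then $q=x_1^2x_2-2x_2^2x_3+x_1x_3^2$. If $q(h)\not\equiv0$, the transfer function is

$$H=\frac1{q(h)}\begin{bmatrix}h_3^2-h_1h_2&-2h_2h_3\\ h_1^2-h_2h_3&h_1h_3\\ h_2^2-h_1h_3&h_1h_2\end{bmatrix}.$$

Its entries span $V^2/q(h)$, and its $2\times2$ minors are $\pm h_k/q(h)$. By Lemma 3.1,

$$V=\{f:f\Delta_2\subset\Delta_1\},$$

whatever the three functions are. Here $k=0$ already suffices in (3.8).

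**Example 4.2 (A chain with delayed coupling).** Let $J$ be the $n\times n$ matrix with ones on the superdiagonal and zeros elsewhere. Consider

$$A(x)=x_1I+x_2J+x_3J^T,\qquad B=\mathbf e_1,\qquad C=[\mathbf e_1\ \ \mathbf e_n]^T,\qquad h=(s,1,e^{-\tau s}).$$

If $\xi_1=\xi_n=0$, then $A(x)\xi$ is the full convolution of $(\xi_2,\dots,\xi_{n-1})$ with $(x_2,x_1,x_3)$. For $x\ne0$ it vanishes only if $\xi=0$, so (O) holds.

The matrix $[A(x)\ \ B]$ has full rank if $x_3\ne0$. It also has full rank if $x_3=0$ and $x_1\ne0$. Hence (C) holds. For every $n\ge2$, this chain is therefore the unique minimal realization of its transfer function with the given structure, and $n(2n+1)$ generic samples recover it.

**Example 4.3 (Condition (O) cannot be replaced by (O′)).** Take a free structure with $K=3$, and let

$$A(x)=\begin{bmatrix}x_1&0\\-x_3&x_2\end{bmatrix},\qquad B=\mathbf e_1,\qquad C=\mathbf e_2^T.$$

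Then $G=x_3/(x_1x_2)$, and each Hautus test fails at exactly one point. Interchanging $x_1$ and $x_2$ preserves $G$, but moves the point where the controllability test fails from $[1:0:0]$ to $[0:1:0]$. The two realizations satisfy (C) and (O′) and are not equivalent.

**Example 4.4 (Unknown delays).** Let $h=(s,1,e^{-\tau_1s},\dots,e^{-\tau_\ell s})$, with unknown, rationally independent delays in $(0,\tau_{\max}]$. Let $\Sigma$ and $N$ be as in Corollary 3.14, and put $l=2(k+1)d$. Sample at $s_0,s_0+\imath\omega,s_0+2\imath\omega,\dots$, where $0<l\omega\tau_{\max}<2\pi$ and $s_0$ is generic.

The space $V^l$ consists of exponential polynomials and is invariant under shifts. Its exponents $\lambda$ lie in $[0,l\tau_{\max}]$, so the numbers $e^{-\imath\omega\lambda}$ are distinct. Nonsingularity of confluent Vandermonde matrices shows that the points are $l$-unisolvent.

Algorithm 1 therefore returns the matrices and the sampled space $V$. The shift by one sample acts on $V$ with eigenvalues

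$$1,\ 1,\ e^{-\imath\omega\tau_1},\dots,e^{-\imath\omega\tau_\ell}.$$

As in the matrix pencil method [9], the delays follow from a $K\times K$ eigenvalue problem. No search over the delays is needed.

**Example 4.5 (Many parameters).** Consider the affine parametric system

$$H(s,\theta)=C\Big(sE+A_0+\sum_{i=1}^{\ell}\theta_iA_i\Big)^{-1}B,$$

with $\ell\ge1$, $p\ge2$ and generic matrices of order $n$. Restrict the parameters to the curve $\theta=(t,t^2,\dots,t^\ell)$. The resulting structure $(s,1,t,\dots,t^\ell)$ has $r=2$. It is admissible, because $R$ is a polynomial ring in one variable over the Cohen–Macaulay coordinate ring of a rational normal curve. Moreover,

$$\dim V^l=\sum_{a=0}^l(\ell a+1).$$

By Lemma 3.2 and Corollary 3.4, all the matrices are recovered, up to equivalence, from $\ell n(2n-1)+2n$ samples at generic points $(s,t)$. The resulting realization has minimal order, and the number of samples grows linearly with the number of parameters.

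## 5 Conclusion

For free structures with $K\ge3$ terms and generic matrices of order $n\ge\max\{m,p,K+2\}$, we have determined exactly when a transfer function identifies its own structure among models of no greater size: there must be at least two inputs, at least two outputs, and more than $K$ entries in the transfer function. With at least $K-1$ ports on one side and $K$ on the other, the structure, the order and the matrices can all be computed by linear algebra. For a prescribed admissible structure with $r\ge2$, conditions (C) and (O) give minimality, uniqueness and exact recovery without any genericity assumption.

Several questions remain. Algorithm 1 does not cover the whole range of Theorem 3.5; for $K=3$ the missing case is $m=p=2$. Its proven sample count is of order $d^{K(K-1)}$, whereas order $n^2$ suffices for uniqueness. The generic statements do not cover special classes such as systems with low-rank coefficient matrices. Finally, all results assume exact data, and we have not estimated the conditioning of the linear problems.
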